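# A Sharp Threshold for Distribution Estimation in the Presence of Block Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel that repeats single symbols preserves the alternating sequence of its input, and the source can be estimated from that sequence. We ask what is preserved when the channel may repeat whole blocks, of length up to $k$, any number of times. For nearly uniform sources on $m$ symbols, the answer changes abruptly at $k=m\ln m$. Below this length, a generalized alternating sequence recovers almost all of the sample, and the source can be estimated as accurately as without errors. Above it, one deterministic channel erases almost all of a long sample. For $k=cm\ln m$ with $0<c<2$, the sample size needed for a small $\ell_1$ error $\alpha$ is $m^{\max(1,c)+o(1)}/\alpha^2$.

## I. Introduction

Estimators for distributions on large alphabets rest on symbol counts, so they are sensitive to errors that repeat observations. Farnoud, Santhanam and Milenkovic [1], [2] studied channels that replace each symbol by several copies. Such a channel preserves the *alternating sequence*, obtained by shortening every run to one symbol, and they used this sequence to estimate the source. Later work treats support size [3] and missing mass [4], again with repetitions of single symbols.

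A device that repeats a symbol may also step back and repeat a block. We address two questions about such errors. What takes the place of the alternating sequence? How long can the blocks be before estimation becomes harder?

Block repetitions are known in coding theory as tandem duplications. For blocks of length at most three, deleting repeated blocks leads to a unique root, which the channel preserves [5]. This fails from length four on: $012101212$ descends from both $012$ and $0121012$. Chee et al. [6] characterize the pairs of words with a common descendant for length three, and conjecture that the problem is undecidable for greater lengths. We know of no earlier result on estimating a source through these channels.

We show that the critical length is the coupon collector time $m\ln m$. For $k\le cm\ln m$ with $c<1$, one can compute from the output an estimate that agrees to first order with the empirical distribution of the input. For $c>1$, a channel can reduce the Fisher information of a long sample to a fraction $m^{1-c+o(1)}$ of its value. This exponent is tight for sample size when $c<2$. For $c\ge2$ we prove only the lower bound.

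Several ideas are borrowed. The use of first and last occurrences as invariants goes back to the work of Green and Rees on idempotent semigroups [7]. Jain, Farnoud and Bruck [8] used long gaps between equal symbols to show that some words cannot be generated, and they used the extension step of Section V-B to generate others. Our estimators end with the stationary-distribution step of Rank Centrality [9].

Section II gives the model and the main theorem. Section III constructs the invariant. Section IV treats blocks below the threshold, and Section V gives upper and lower bounds above it.

## II. Distribution Estimation over Block Repetition Channels

A *duplication* of length $|z|$ changes a word $uzv$ into $uzzv$. We write $x\Rightarrow y$, and call $y$ a *descendant* of $x$, if $y$ arises from $x$ by zero or more duplications of length at most $k$. A *$k$-repetition channel* is any map, possibly random, whose output is always a descendant of its input. It may inspect the whole input and may duplicate material that it created earlier.

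The input $x=x_1\cdots x_N$ is i.i.d. with distribution $p$ on a finite or countable alphabet, and the estimator sees the output $y$. Let $N_a$ be the count of $a$ in $x$, and let $\bar p_a=N_a/N$.

Let $\mathcal U_m$ be the set of distributions on $m$ symbols with $|mp_a-1|\le1/\ln m$ for all $a$. For these distributions and fixed $\gamma>0$,
$$(1-p_a)^{\gamma m\ln m+O(m)}=\Theta(m^{-\gamma}).\tag{1}$$
Let $N^*$ be the least $N$ for which some estimator satisfies $P[\|\hat p-p\|_1\le\alpha]\ge2/3$ for every $p\in\mathcal U_m$ and every $k$-repetition channel.

**Theorem 1.** *Fix $c>0$ and let $k=\lfloor cm\ln m\rfloor$. As $m\to\infty$, uniformly in $0<\alpha\le1/(20\ln m)$,*
$$\alpha^2N^*=\begin{cases}\Theta(m),&c<1,\\ m^{c+o(1)},&1\le c<2,\\ \Omega(m^c/\ln^2m),&c\ge2.\end{cases}$$

The upper bounds follow from Theorems 7 and 8, and the lower bounds are Theorem 12.

## III. Gaps, Checkpoints, and Technical Preliminaries

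If $x_t$ has occurred before position $t$, the *gap* of $t$ is the word strictly between the previous occurrence and $t$. We say that $x_t$ *flanks* this gap.

For $a\ne b$, say that $a$ is *ahead of* $b$ in a word if $a$ occurs and no $b$ follows the last $a$. A duplication preserves the order of last occurrences, so it preserves this relation.

Suppose some positions of $x$, including the first, are marked as *checkpoints*. We keep position 1. For consecutive checkpoints $s<t$, say that $a$ *advances* if some $b$ is ahead of $a$ in $x_1^s$ while $a$ is ahead of $b$ in $x_1^t$. Such a symbol must occur in $(s,t]$, and we keep its last occurrence there. The subsequence of kept symbols is determined by $x_1$ and the relations "ahead of" at the checkpoints.

We apply this construction twice.

- $V_\infty(x)$ is the kept subsequence when the checkpoints are the first occurrences of symbols. $V'_\infty(x)$ is its mirror image, obtained by working from right to left. Both are empty if $x$ is empty.
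- The *$k$-alternating sequence* $V_k(x)$ is the kept subsequence when the checkpoints are the first occurrences together with the positions whose gap $w$ has $|V'_\infty(w)|\ge k$.

For example, $V_\infty(abcbd)=abcbd$ and $V_\infty(abcbcd)=abcd$. For $k=1$ the checkpoints are the starts of runs, and $V_1$ is the alternating sequence of [2]. Note that a position kept by $V_\infty$ remains kept when the word is extended to the right. The same holds for $V'_\infty$ and extension to the left.

### A. Properties of $k$-Alternating Sequences

A channel can make a gap as long as it likes. The quantity $|V'_\infty(w)|$ is a lower bound on the length that the channel cannot inflate.

**Lemma 2.** *Let $x=uzv$ and $x'=uzzv$. Match the positions of $x$, in order, with those of $x'$ outside the second copy of $z$.*

*(a) First occurrences correspond under the matching. Prefixes ending at matched positions are equal or differ by this duplication, and so do gaps of matched positions.*

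*(b) Let $\lambda$ be a function on words that is unchanged by duplications and satisfies $\lambda(w)\le|w|$. If $|z|\le k$, the positions whose gaps have $\lambda\ge k$ correspond under the matching.*

*(c) $V_\infty$ and $V'_\infty$ are unchanged by all duplications, and $x\Rightarrow y$ implies $V_k(x)=V_k(y)$.*

*Proof.* Positions in $uz$ have the same prefix in both words. For a position in $v$, the prefix undergoes the duplication. Its gap is unchanged if the previous occurrence lies in $zv$, and undergoes the duplication if that occurrence lies in $u$. Every position in the second copy of $z$ has a gap of length less than $|z|$. This proves (a) and (b).

By (a), the relations "ahead of" agree at matched positions. Thus $V_\infty$ is invariant, and by symmetry so is $V'_\infty$. Now (b), with $\lambda=|V'_\infty|$, gives the claim for $V_k$. ∎

Whether a position is kept depends on its symbol, so counts in $V_k(x)$ are biased. We remove the bias by hiding the difference between two symbols. For $a\neq b$, let $\mu_{ab}=\mu_{ba}$ replace both by one new symbol.

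**Lemma 3.** *(a) For $k\le\infty$, the number of positions $i$ that are kept in $V_k(\mu_{ab}x)$ and have $x_i=b$ is unchanged by duplications of $x$ of length at most $k$.*

*(b) If $x$ is i.i.d. and $\omega_1,\dots,\omega_N$ are bounded functions of $\mu_{ab}x$, then*
$$E\Big(p_a\sum_{i:x_i=b}\omega_i-p_b\sum_{i:x_i=a}\omega_i\Big)^2=p_ap_b\,E\sum_{i:x_i\in\{a,b\}}\omega_i^2 .$$

*Proof.* (a) A duplication of $x$ induces one of $\mu_{ab}x$ with the same matching, so the checkpoints correspond. A merged symbol kept between checkpoints $s<t$ stands for $b$ exactly when $b$ is ahead of $a$ in $x_1^t$. This relation is preserved, and so is $x_1$.

(b) Given $\mu_{ab}x$, the merged positions independently hold $b$ with probability $p_b/(p_a+p_b)$. At each of them, $p_a\mathbf 1[x_i=b]-p_b\mathbf 1[x_i=a]$ has mean zero and variance $p_ap_b$. ∎

### B. Regular Words

Fix $0<c<1$, let $M$ be sufficiently large in terms of $c$, and put
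$$\epsilon=\frac{1-c}5,\qquad h=\lceil M^{1-3\epsilon}\rceil,\qquad L=\lceil(c+\epsilon)M\ln M\rceil .$$
A word is *regular* if it has the following properties.

- **(R1)** No symbol occurs more than $M^\epsilon$ times.
- **(R2)** Any $h$ consecutive positions include one whose symbol does not occur within distance $L$ to its left, and one whose symbol does not occur within distance $L$ to its right.
- **(R3)** In any interval of at most $4h$ positions, at most $hM^{-\epsilon}$ positions hold a symbol that is repeated in the interval.

Substrings and reversals of regular words are regular.

**Lemma 4.** *If $\max_ap_a\le1/M$, an i.i.d. word of length at most $3L+1$ is regular with probability at least $1-1/M$.*

*Proof.* In $n$ draws, the probability that some symbol occurs at least $j$ times is at most
$$\binom nj\sum_ap_a^j\le M\Big(\frac{en}{Mj}\Big)^j.\tag{2}$$
Taking $j=\lceil M^\epsilon\rceil$ handles (R1).

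For (R2), fix an interval of $h$ positions. Let $U$ be the total probability of the symbols absent from the $L$ or fewer positions just before it. The first such symbol in the interval, if there is one, has the required property on the left. So the failure probability is at most $Ee^{-hU}$.

Symbol counts $K_a$ are negatively associated [10]. In particular, $E\prod f_a(K_a)\le\prod Ef_a(K_a)$ for nondecreasing functions $f_a$ with values in $[0,1]$. Since $hp_a\le1$ and $c+\epsilon=1-4\epsilon$,
$$Ee^{-hU}\le\prod_a\big(1-(1-p_a)^L(1-e^{-hp_a})\big)\le e^{-\frac h2(1-1/M)^L}\le e^{-M^\epsilon/4}.$$
The property on the right is symmetric.

For (R3), the number of positions that repeat an earlier symbol of the interval is stochastically at most $\mathrm{Bin}(4h,4h/M)$. A violation requires this number to exceed $j=hM^{-\epsilon}/2\ge M^\epsilon/2$. That has probability at most $(32e\,hM^{\epsilon-1})^j\le2^{-j}$.

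A union bound over the polynomially many intervals completes the proof. ∎

Let $J_i=[i-2h,i+h]$. Call position $i$ *single* if $J_i$ lies within the word and the symbol at $i$ occurs only once in $J_i$. Let $\mu$ be the identity or some $\mu_{ab}$. It *spares* $i$ if it is the identity, or if neither $a$ nor $b$ occurs in $J_i\setminus\{i\}$.

**Lemma 5.** *(a) Let $w$ be regular of length $L$. Every single position spared by $\mu$ is kept in $V_\infty(\mu w)$. All but $o(M)$ positions are single, and any given symbol occurs in $J_i$ for only $o(M)$ positions $i$. Hence $|V_\infty(\mu w)|\ge L-o(M)$.*

*(b) Let $k\le cM\ln M$. Suppose $i$ is single in $x$ and spared by $\mu$, and the part of $x$ in $[i-2L,i+L]$ is regular. Then $i$ is kept in $V_k(\mu x)$.*

*Proof.* We first show that in both cases it suffices to find a checkpoint in each of $[i-h,i-1]$ and $[i+1,i+h]$. By (R3), some $j\in[i-2h,i-h-1]$ holds a symbol occurring only once in $J_i$. The map $\mu$ is injective on the symbols of $J_i$. Let $s<i\le t$ be consecutive checkpoints, so that $j<s$ and $t\le i+h$. The symbol at $j$ is ahead of the symbol at $i$ at time $s$, and their order is reversed at time $t$. Hence $i$ is kept.

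By (R2), each of the two intervals contains a position whose symbol does not occur within distance $L$ to its left. This symbol is not merged, because $\mu$ spares $i$.

In case (a), such a position is a first occurrence in $\mu w$, hence a checkpoint. The sets $J_i$ of $h$ consecutive positions lie in an interval of length $4h$. By (R3), at most $3h+(L+h)M^{-\epsilon}=o(M)$ positions are therefore not single. By (R1), a given symbol occurs in at most $(3h+1)M^\epsilon=o(M)$ sets $J_i$.

In case (b), such a position is either a first occurrence or has a gap ending in $\mu w$, with $w$ regular of length $L$. By the mirror image of (a), $V'_\infty$ keeps at least $L-o(M)\ge k$ symbols of this gap. So the position is again a checkpoint. ∎

## IV. Estimators for Short Blocks

In this section $0<c<1$ is fixed, $M$ is sufficiently large, and
$$\max_ap_a\le1/M,\qquad k\le cM\ln M,\qquad N\ge M.$$
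The source need not be nearly uniform. The procedures use only $y$ and $k$, and run in time polynomial in $|y|$.

### A. Recovering the Sample

**Theorem 6.** *For every $k$-repetition channel, $V_k(y)$ is a subsequence of $x$, and*
$$E|V_k(y)|\ge\big(1-7M^{-3(1-c)/5}\big)N.$$

*Proof.* By Lemma 2, $V_k(y)=V_k(x)$. Let $\mathcal B$ be the set of positions $i$ that are not single or for which the part of $x$ in $[i-2L,i+L]$ is not regular. By Lemma 5(b), all other positions are kept. By Lemma 4,
$$E|\mathcal B|\le3h+N\,\frac{3h+1}M\le7NM^{-3\epsilon}.\tag{3}$$
∎

### B. Estimating the Distribution of the Source

For $a\ne b$, let $W(a,b)$ be the number in Lemma 3(a). It can be computed from $y$. Define
$$(Qv)_b=\sum_{a\ne b}\big(v_aW(a,b)-v_bW(b,a)\big).\tag{4}$$
Let $\hat p$ be any stationary distribution of the continuous-time Markov chain on the observed symbols with jump rates $W(a,b)$. Since $W(a,b)=0$ for unobserved $b$, we have $Q\hat p=0$ on the whole alphabet.

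Put $r=\sum_a\sqrt{p_a/N}$, the usual bound on the noiseless error $E\|\bar p-p\|_1$. The next theorem says that the channel adds only $o(r)$ to this error, however large $N$ is.

**Theorem 7.** *Let $\delta=M^{-(1-c)/10}$. For every $k$-repetition channel,*
$$P\big[\|\hat p-\bar p\|_1>\delta r\big]\le16\,\delta .$$

*Proof.* Let $D(a,b)=N_b-W(a,b)\ge0$ for $a\neq b$, and let $D(a,a)=0$. Put
$$\Gamma=\frac1N\sup_a\sum_bD(a,b),\qquad(\Lambda v)_b=\frac1N\sum_a\big(v_aD(a,b)-v_bD(b,a)\big).$$
Then $\|\Lambda v\|_1\le2\Gamma\|v\|_1$. The equation $Q\hat p=0$ becomes
$$\bar p-\hat p=\Lambda\hat p=\Lambda(\hat p-\bar p)+\Lambda(\bar p-p)+\Lambda p.$$
On the event $\Gamma\le\delta^2$, where $\delta^2=M^{-\epsilon}\le1/4$, this gives
$$\|\hat p-\bar p\|_1\le4\delta^2\|\bar p-p\|_1+2\|\Lambda p\|_1.\tag{5}$$

If $i\notin\mathcal B$, $x_i=b$, and $a$ does not occur in $J_i$, then Lemma 5(b) shows that $i$ is counted in $W(a,b)$. Hence
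$$N\Gamma\le|\mathcal B|+(3h+1)\max_aN_a.$$
By (2), $E\max_aN_a\le(1+o(1))NM^{\epsilon-1}$. With (3), this yields $E\Gamma\le4M^{-2\epsilon}=4\delta^4$.

Apply Lemma 3(b), with $\omega_i$ the indicator that $i$ is not kept in $V_k(\mu_{ab}x)$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}N\,E\|\Lambda p\|_1&\le\sum_{a,b}\sqrt{p_ap_b\,E[D(a,b)+D(b,a)]}\\&\le2\sum_a\sqrt{p_a}\sum_b\sqrt{p_b\,ED(a,b)}\le2\sqrt{N\,E\Gamma}\sum_a\sqrt{p_a}.\end{aligned}$$
So $E\|\Lambda p\|_1\le4\delta^2r$, and the right side of (5) has mean at most $12\delta^2r$. Markov's inequality bounds the probability in the theorem by $P[\Gamma>\delta^2]+12\delta\le16\delta$. ∎

For $p\in\mathcal U_m$, apply Theorem 7 with $M=m/(1+1/\ln m)$ and a slightly larger $c$. Since $r\le\sqrt{m/N}$, the choice $N=\lceil100m/\alpha^2\rceil$ gives the first upper bound of Theorem 1.

## V. Estimation for Long Blocks

From now on the alphabet has $m$ symbols.

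### A. Upper Bound on the Sample Size

Above the threshold, gaps of length $k$ are rare. However, a gap shorter than $2m\ln m$ can be read from its two ends.

**Theorem 8.** *In the setting of Theorem 1, if $1\le c<2$, then $N^*\le m^{c+o(1)}/\alpha^2$.*

*Proof.* Fix $\eta>0$ with $c+2\eta<2$. We show that $N=\lceil m^{c+3\eta}/\alpha^2\rceil$ suffices for large $m$.

Let $\lambda(w)$ be the least length of a word containing both $V_\infty(w)$ and $V'_\infty(w)$ as subsequences. It satisfies the hypothesis of Lemma 2(b). For $a\ne b$, let $\omega_i$ be the number of gaps $w$ of $\mu_{ab}x$ such that $\lambda(w)\ge k$ and $V_\infty(w)$ keeps position $i$. Redefine
$$W(a,b)=\sum_{i:x_i=b}\omega_i.$$
By Lemma 2, and by Lemma 3(a) with $k=\infty$ applied inside each gap, $W$ can be computed from $y$. Define $Q$ by (4), and let $\hat p$ be a distribution with $Q\hat p=0$.

*Step 1: $Qp$ is small.* Condition on $x_i\in\{a,b\}$. For $d\notin\{a,b\}$, let $F_d$ be the event that $i$ lies in a gap of length at least $k$ flanked by $d$. Then $\omega_i\le\sum_d\mathbf 1_{F_d}$.

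On $F_d$, either the $k$ positions before $i$ avoid $d$, or some position within distance $k$ before $i$ holds $d$ and the next $k$ positions avoid $d$. A union bound, with $1-p_d-p_{d'}\le(1-p_d)(1-p_{d'})$, gives $P[F_d]\le\kappa$ and $P[F_d\cap F_{d'}]\le\kappa^2$ for $d\neq d'$, where
$$\kappa=(1+kp_{\max})(1-p_{\min})^{k-2}=O(m^{-c}\ln m).$$
Thus the conditional mean of $\omega_i^2$ is $O(m^{1-c}\ln^2m)$. Summing the bound from Lemma 3(b) over all pairs gives
$$E\|Qp\|_1=O\big(m\ln m\,\sqrt{Nm^{-c}}\big).\tag{6}$$

*Step 2: typical gaps.* Let $n=\lceil(c+\eta)m\ln m\rceil$. Use Section III-B with $M=m/(1+2/\ln m)$ and with $c/2+\eta$ in place of $c$. Then $L\le n$ and $2L\ge n+m$. Call a word $w$ with $n\le|w|\le n+m$ *typical* if

- its first $L$ symbols and its last $L$ symbols form regular words;
- its first $L$ symbols include at least $0.9m$ distinct ones;
- $\lambda(\mu_{ab}w)\ge k$ for all $a\ne b$.

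Given its location, length and flanking symbol $d$, a gap is i.i.d. from $p$ conditioned to avoid $d$. All these conditional probabilities are at most $1/M$. We claim that a gap of length in $[n,n+m]$ is typical with probability $1-o(1)$. The first condition follows from Lemma 4, and the second from Markov's inequality.

Suppose the first condition holds and the third fails for $a,b$. By Lemma 5(a), the subsequences $V_\infty(\mu_{ab}w)$ and $V'_\infty(\mu_{ab}w)$ together cover all but $o(m)$ positions of $w$. So $w$ is determined by the following data:

- the pair $a,b$ and a common supersequence of length $k$;
- the positions of the two subsequences in that supersequence and in $w$;
- which merged symbols stand for $a$;
- the remaining $o(m)$ symbols.

There are at most $m^{k+o(m)}2^{O(n)}=m^{k+o(n)}$ choices. Each word has probability at most $M^{-n}=m^{-n+o(n)}$. Since $n-k\ge\eta m\ln m$, the claim follows.

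*Step 3: typical gaps are numerous.* Split the alphabet into three parts of size at least $m/4$, and fix one part. For $t\le N-n-m-1$, let $\xi_t$ indicate that $x_t$ is in this part and its next occurrence has a typical gap. Summing over the symbol and the length of the gap, (1) gives $E\xi_t=\Theta(m^{-c-\eta})$.

The indicators $\xi_t$ and $\xi_{t'}$ are independent if $|t-t'|>n+m+1$. Moreover, $\xi_t=1$ forces the next $n$ symbols to avoid $x_t$. Conditioning on $x_t$ and $x_{t'}$ therefore gives, for all $t\ne t'$,
$$E\xi_t\xi_{t'}\le(1-p_{\min})^{2n-1}=O(m^{-2c-2\eta}).$$
Since $nm^{-c-\eta}\to0$, the variance of $\sum_t\xi_t$ is at most a constant times its mean, which tends to infinity. With probability $1-o(1)$, each of the three parts thus flanks at least $G=\Omega(Nm^{-c-\eta})$ typical gaps.

*Step 4: inversion.* Assume this event. Given $a\ne a'$, choose a part containing neither, and consider a typical gap flanked by a symbol of that part. By Lemma 5(a), at least $m/2$ symbols $b$ occur at a single position $i$ of its length-$L$ prefix with neither $a$ nor $a'$ in $J_i$. For each such $b$, the gap contributes to both $W(a,b)$ and $W(a',b)$. Hence
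$$\sum_{b\ne a,a'}\min\big(W(a,b),W(a',b)\big)\ge mG/2.$$
For small $s>0$, the operator $I+sQ$ is a Markov kernel, and any two of its transition laws share mass at least $smG/2$. It therefore contracts the $\ell_1$ norm of every zero-sum vector $v$ by the factor $1-smG/2$. This implies $\|Qv\|_1\ge\frac12mG\|v\|_1$.

Take $v=p-\hat p$. By (6), with probability at least $2/3$,
$$\|\hat p-p\|_1=O\big(m^\eta\ln m\,\sqrt{m^c/N}\big)=O(\alpha\,m^{-\eta/2}\ln m),$$
which is less than $\alpha$ for large $m$. ∎

### B. Lower Bound on the Sample Size

Assume $k\ge2m+1$ and let $g=k-m-1$. Call a word *dense* if each of its substrings of length $g$ contains every symbol.

We need an extension step. If $u=u'au''$ with $|au''|\le k$, then duplicating $au''$ gives $u\Rightarrow ua\,u''$. Suppose each symbol of $w$ has an equal symbol within distance $k$ to its left in $uw$. Repeating the step gives
$$u\Rightarrow uw\sigma\quad\text{for some word }\sigma.\tag{7}$$
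Under the mirrored condition, $u\Rightarrow\tau wu$ for some word $\tau$.

**Lemma 9.** *For $n\geq g$, all dense words of length $n$ with the same first $g$ symbols and the same last $g$ symbols have a common descendant.*

*Proof.* Let $\pi$ list each symbol once, and let $\mathcal D$ be the set of its descendants. Since $\pi\Rightarrow\pi\pi$, the set $\mathcal D$ is closed under concatenation.

Call $w$ *framed* if it begins and ends with $\pi$. Then $w\Rightarrow\pi^iw\pi^j$ for all $i,j\ge0$. Call a framed word $w$ *good* if $dwd'\in\mathcal D$ for some $d,d'\in\mathcal D$. We use four facts.

1. *A good word has a descendant in $\mathcal D$.* Indeed, $w\Rightarrow\pi w\pi\Rightarrow dwd'$.
2. *A framed descendant of a good word is good.* This follows from the definition.
3. *If $w,w'$ are framed, $ww'$ is good, and one of $w,w'$ is good, then so is the other.* Suppose $dww'd'\in\mathcal D$ and $w'$ is good. By fact 1, $w'\Rightarrow d''$ for some $d''\in\mathcal D$, so $dw(d''d')\in\mathcal D$. The other case is symmetric.
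4. *If $|w|\le g+1$, then $\pi w\pi$ is good.* Here $|\pi w|\le k$, so (7) gives a word $d=\pi w\pi\sigma\in\mathcal D$. Duplicating its prefix $\pi w$, and then the $\pi$ that starts the second copy, gives $(\pi w\pi)d\in\mathcal D$. Thus $\pi(\pi w\pi)d\in\mathcal D$.

We prove by induction on $|w|$ that $\pi w\pi$ is good for every dense $w$. By fact 4, we may assume $w=buv$, where $b$ is a symbol and $|u|=g$. The word $u$ contains every symbol and $|\pi bu|=k$. Hence $u\Rightarrow\tau\pi bu$ for some $\tau$, and for every word $v'$,
$$\pi uv'\pi\Rightarrow(\pi\tau\pi)(\pi buv'\pi).\tag{8}$$
First take $v'$ empty. Both $\pi u\pi$ and $\pi bu\pi$ are good by fact 4, so $\pi\tau\pi$ is good by facts 2 and 3. Now take $v'=v$. The left side of (8) is good by induction, so facts 2 and 3 show that $\pi w\pi$ is good.

Finally, let $w_1,\dots,w_q$ be the words in the statement, with common prefix $u$ and common suffix $v$ of length $g$. Choose $\tau,\sigma$ with $u\Rightarrow\tau\pi u$ and $v\Rightarrow v\pi\sigma$. By fact 1, each $\pi w_i\pi$ has a descendant $d_i\in\mathcal D$. Then
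$$w_i\Rightarrow\tau(\pi w_i\pi)\sigma\Rightarrow\tau\,\pi^{i-1}(\pi w_i\pi)\pi^{q-i}\,\sigma\Rightarrow\tau\,d_1\cdots d_q\,\sigma,$$
and the last word does not depend on $i$. ∎

*Remark 10.* Take $m=3$ and $k=8$, so that $g=4$. Every ternary word descends from one with no substring $zz$ with $1\le|z|\le2$. Such a word is dense, because every binary word of length four has a substring of this form. By fact 2, every $\pi w\pi$ is good. So whenever the first four and the last four input symbols each include all three symbols, a channel can erase everything between them. For $k\ge8$, no estimator is therefore consistent for all ternary sources of full support.

We now define the erasing channel. A *window* is an interval of $g$ positions of $x$, and it is *defective* if it lacks some symbol. The positions lying in no defective window form maximal intervals, each carrying a dense word. In each such interval longer than $2g$, replace all but the first $g$ and last $g$ symbols by a question mark. Call the result $\tilde x$.

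The channel replaces the word on each of these long intervals by a fixed common descendant from Lemma 9. That descendant depends only on the length and the two ends of the interval, which $\tilde x$ determines. Hence the output $y$ is a function of $\tilde x$.

**Theorem 11.** *Let $p$ have full support, and put*
$$\rho=\frac{2g}N+5g(1+gp_{\max})(1-p_{\min})^{g-1}.$$
*The expected fraction of symbols visible in $\tilde x$ is at most $\rho$. In any smooth one-parameter family through $p$, the Fisher information of $y$ is at most $\rho$ times that of $x$.*

*Proof.* For $g<i\le N-g$, let $A_i$ be the event that some window meeting $[i-g,i+g]$ lacks a symbol when position $i$ is ignored. For the other positions $i$, let $A_i$ be the sure event. The event $A_i$ does not depend on $x_i$. Outside $A_i$, no window meeting $[i-g,i+g]$ is defective, whatever $x_i$ is. Then position $i$ is hidden and $\tilde x$ does not depend on $x_i$.

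For $g<i\le N-g$, list the at most $4g$ symbols in these windows, omitting $x_i$. On $A_i$, some $g-1$ consecutive entries of the list avoid some symbol $a$. They may be taken to start the list or to follow an $a$. Therefore
$$P[A_i]\le\sum_a(1+4gp_a)(1-p_a)^{g-1}\le5g(1-p_{\min})^{g-1}.\tag{9}$$
This proves the first assertion.

Let $f$ be the score of one symbol, so that $Ef(x_i)=0$, and let $I_1=Ef(x_i)^2$. The score of $\tilde x$ is $E[\sum_if(x_i)\mid\tilde x]$. For any function $F$, the product $F(\tilde x)\mathbf 1_{A_i^c}$ does not depend on $x_i$, so it is orthogonal to $f(x_i)$. We may thus replace $f(x_i)$ by $\phi_i=f(x_i)\mathbf 1_{A_i}$ in the score. The information in $\tilde x$, and hence in $y$, is at most $E(\sum_i\phi_i)^2$.

Let $\Delta_j$ subtract from a function its average over $x_j$. These operators are commuting orthogonal projections, and $\Delta_i\phi_i=\phi_i$. For $i\ne j$,
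$$E\phi_i\phi_j=E[(\Delta_j\phi_i)(\Delta_i\phi_j)]\le\tfrac12E(\Delta_j\phi_i)^2+\tfrac12E(\Delta_i\phi_j)^2.$$
If $x^{(j)}$ is $x$ with its $j$th symbol redrawn, then
$$E(\Delta_j\phi_i)^2=I_1\,P[x\in A_i,\ x^{(j)}\notin A_i].$$
This vanishes when $A_i$ is sure. Otherwise, given $x\in A_i$, fix a window and a missing symbol that witness $A_i$. To leave $A_i$, position $j$ must lie in that window and receive that symbol. So these probabilities sum over $j$ to at most $gp_{\max}P[A_i]$. With (9), we obtain $E(\sum_i\phi_i)^2\le\rho NI_1$. ∎

**Theorem 12.** *In the setting of Theorem 1, $N^*=\Omega(m/\alpha^2)$ for every $c$, and $N^*=\Omega\big(m^c/(\alpha^2\ln^2m)\big)$ for $c\ge1$. Both bounds hold even if the estimator knows the channel.*

*Proof.* We use Assouad's method [11]. Let $\beta=20\alpha\le1/\ln m$ and $q=\lfloor m/2\rfloor$. For $\theta\in[-1,1]^q$, put
$$p_{2j-1}=\frac{1+\beta\theta_j}m,\qquad p_{2j}=\frac{1-\beta\theta_j}m,$$
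with $p_m=1/m$ if $m$ is odd. These distributions lie in $\mathcal U_m$. One symbol carries Fisher information at most $4\beta^2/m$ about each $\theta_j$.

The output therefore carries at most $4\beta^2N'/m$, where $N'=N$ for the noiseless channel. For the erasing channel, Theorem 11 and (1) allow
$$N'=2g+O(Nm^{1-c}\ln^2m).$$
Total variation distance along a path is at most half the integral of the square root of the Fisher information. So the output laws at adjacent vertices of the cube are within distance $T=2\beta\sqrt{N'/m}$.

Draw $\theta$ uniformly from the vertices, and estimate $\theta_j$ by the sign of $\hat p_{2j-1}-\hat p_{2j}$. The expected number of wrong signs is at least $q(1-T)/2$. Each wrong sign contributes at least $2\beta/m$ to $\|\hat p-p\|_1$. Thus an error of at most $\alpha$ allows at most $m/40\le3q/40$ wrong signs. Success with probability $2/3$ requires
$$\frac{1-T}2\le\frac13+\frac3{40}.$$
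Hence $T>1/6$ and $N'\ge m/(144\beta^2)$. For the noiseless channel this is the first bound. For the erasing channel, the term $2g=O(m\ln m)$ is negligible because $m/\beta^2\ge m\ln^2m$, and the second bound follows. ∎
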